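# The Privacy Cost of Generalization in DP-GD: Tight Bounds for the Released Two-Layer CNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy guarantees for differentially private gradient descent (DP-GD) usually charge for every iteration, although only the final model is released. Shi, Wang, Zhang and Cao showed that DP-GD can generalize on a signal-noise task where gradient descent memorizes, and asked whether the training dynamics yield a better privacy guarantee. We determine how much can be gained for two-layer CNNs of polylogarithmic width with degree-$q$ Huberized ReLU activation, in high dimension. Let $n$ be the sample size and $\theta=1/(n\cdot\mathrm{SNR}^2)$. When $n\cdot\mathrm{SNR}^q\ll1$, every accurate run releases weights with privacy loss $\tilde\Omega(\theta+\theta^2)$, whatever its step-size and noise schedules, and even on i.i.d. data. This bound is attained. When $n\cdot\mathrm{SNR}^q\gg1$, a suitable schedule lowers the loss on i.i.d. data to $\tilde O(1/n)$. The cost of privacy therefore jumps by a polynomial factor at the threshold where gradient descent starts to memorize. Finally, two large steps on disjoint half-batches achieve $\tilde O(1/n)$ at every SNR.

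## 1 Introduction

DP-GD protects training data by perturbing each gradient. Its privacy parameter is normally computed by composition, as if all iterates were public. This gives only an upper bound on what the released model reveals. A lower bound that assumes the noise is calibrated by composition therefore leaves open that a better analysis would certify much less noise.

Shi et al. (2025) study a two-layer convolutional neural network (CNN) on inputs with one signal patch and one noise patch. They show that for $n^{1/q}\lesssim \mathrm{SNR}^{-1}\lesssim\sqrt n$, gradient descent (GD) from small initialization has constant test loss, while DP-GD can reach small test error. The limit $\sqrt n$ comes from their composition bound, and they propose refining that bound through the training dynamics. This leads to the following question:

*How private can the released network be, over all schedules and all methods of analysis, if it has to generalize?*

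Our contributions are as follows.

- We prove a lower bound on the actual privacy loss of the final weights in the regime where GD memorizes. It covers full-batch training with arbitrary step sizes, and arbitrary clipping and mini-batching with moderate step sizes. In the second case it has no factor of the width. In particular, the limit $\sqrt n$ is not an artifact of composition.
- We match the bound with one step of DP-GD. This removes the cubic dependence on the width from the Rényi privacy bound of Shi et al.
- We show that the restrictions are needed. The privacy loss on i.i.d. data can be $\tilde O(1/n)$ as soon as the SNR is above the memorization threshold. It can also be $\tilde O(1/n)$ at any SNR if large steps are combined with two batches.

**Notations.** The degree $q\ge3$ is fixed, $p=q-1$, and $z_+=\max\{z,0\}$. Unless stated otherwise, constants depend only on $q$. The large constant $C_0$ is chosen first and the large constant $C$ last. A tilde on $O$ or $\Omega$ hides logarithmic factors.

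## 2 Related Work

**Feature learning and private training.** The data model, the signal-noise decomposition and the threshold $n\cdot\mathrm{SNR}^q\approx1$ come from Cao et al. (2022), who build on the growth comparisons of Allen-Zhu and Li (2020). For polynomial ReLU, Ding et al. (2025) show that noisy GD learns the signal when $n\cdot\mathrm{SNR}^q\gtrsim1$ and $\varepsilon\gtrsim1/(n\cdot\mathrm{SNR})$. Xu and Chen (2026) bound the test loss of DP-SGD from both sides in terms of the injected noise level, and Zhang et al. (2026) treat long-tailed data. These works study utility at a given noise level. We bound the privacy loss of the output at every noise level, including zero.

**Privacy of the last iterate.** Hiding intermediate iterates improves privacy for convex losses (Feldman et al., 2018; Ye and Shokri, 2022; Altschuler and Talwar, 2022). Without convexity, specially designed losses or gradients can make composition tight (Annamalai, 2024; Cebere et al., 2024; Steinke et al., 2024). Those constructions do not determine the leakage of a given network on i.i.d. data. Smorodinsky et al. (2024) prove membership attacks on nearly orthogonal data for networks at a KKT point of margin maximization. We need no convergence assumption.

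Our final step is the correlation attack from the tracing literature (Bun et al., 2014; Dwork et al., 2015). The usual fingerprinting argument is unavailable, because each example contains the signal exactly. We derive the required correlation from the training dynamics instead. Our constructions use large gradient steps, as in Ba et al. (2022) and Damian et al. (2022), to carry out tensor power iteration (Anandkumar et al., 2014).

## 3 Problem Setting

We use the task and network of Shi et al. (2025).

**Definition 1.** Fix $\boldsymbol\mu\in\mathbb R^d\setminus\{0\}$, and let $\mathbf P$ be the projection onto $\boldsymbol\mu^\perp$. An example $(\mathbf x,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$. Its two patches $\mathbf x^{(1)},\mathbf x^{(2)}$ are, in random order, $y\boldsymbol\mu$ and an independent vector $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf P)$. The signal-to-noise ratio is $s=\mathrm{SNR}=\|\boldsymbol\mu\|_2/(\sigma_p\sqrt d)$.

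By rescaling the inputs and hyperparameters, we take $\sigma_p^2d=1$, so that $\|\boldsymbol\mu\|_2=s$. We assume $s\le1$.

**Two-layer CNNs.** The network is
$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\left[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\right].$$
The Huberized ReLU $\sigma$ with threshold $\kappa>0$ is given by
$$\sigma(0)=0,\qquad \sigma'(z)=\phi(z):=\min\{z_+/\kappa,1\}^{p}.$$
The test error is $\mathcal R_{\mathcal D}(\mathbf W)=\mathbb P(yf(\mathbf W,\mathbf x)<0)$.

**Training algorithm.** Let $S=((\mathbf x_i,y_i))_{i\le n}\sim\mathcal D^n$ and $\ell(z)=\log(1+e^{-z})$. The initial weights are independent $\mathcal N(0,\sigma_0^2)$ variables with $\sigma_0>0$. For $0\le t<T$,
$$\mathbf w_{j,r}^{(t+1)}=\mathbf w_{j,r}^{(t)}-\eta_t\Big(\frac1n\sum_{i=1}^n\pi_i^{(t)}\nabla_{\mathbf w_{j,r}}\ell\big(y_if(\mathbf W^{(t)},\mathbf x_i)\big)+\mathbf b_{j,r,t}\Big),\tag{3.1}$$
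with independent $\mathbf b_{j,r,t}\sim\mathcal N(0,\sigma_{b,t}^2\mathbf I)$. The *schedule* $(T,\sigma_0,\eta_t,\sigma_{b,t})$ is deterministic and nonnegative. Only $\mathcal A(S)=\mathbf W^{(T)}$ is released.

DP-GD is the case $\pi_i^{(t)}\equiv1$. We also allow multipliers $\pi_i^{(t)}\in[0,1]$ chosen by any randomized rule from the data and the history. This covers per-example clipping and mini-batches, with the batch normalization absorbed into $\eta_t$. Write
$$h_t=\frac{\eta_t}{nm},\qquad \nu_t^2=\sigma_0^2+\sum_{u<t}\eta_u^2\sigma_{b,u}^2.$$

**Definition 2.** Let $S^{(i)}$ be $S$ with its $i$-th example replaced by an independent draw from $\mathcal D$. An algorithm is *$(\varepsilon,\delta)$-private on $\mathcal D$* if, for every $i$, the laws $P$ of $(S,S^{(i)},\mathcal A(S))$ and $Q$ of $(S,S^{(i)},\mathcal A(S^{(i)}))$ satisfy
$$P(E)\le e^\varepsilon Q(E)+\delta\quad\text{and}\quad Q(E)\le e^\varepsilon P(E)+\delta$$
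for all events $E$.

This notion is close to random differential privacy (Hall et al., 2013). Differential privacy implies it, so our lower bound applies to differential privacy as well. The guarantee of Shi et al., which bounds the sensitivity with high probability over the noise patch, also implies it.

## 4 Main Results

### 4.1 Privacy Leakage of Accurate Models

Let $\Lambda=C_0\sqrt{\log(2nmT)}$ and $K=\max\{1,\min\{K_1,K_2\}\}$, where
$$K_1=\max_{1\le t\le T}\frac{\sum_{u<t}h_u}{\nu_t},\qquad K_2=m\Big(5\Lambda+\frac{\kappa+\log T+2\max_th_t}{\nu_1}\Big).$$

**Condition 1.** For a sufficiently large constant $C$:

1. The sample size and width satisfy $n,m\ge C\Lambda^2$.
2. The SNR is below the memorization threshold: $ns^q\Lambda^{q-1}\le1/C$.
3. The dimension satisfies $d\ge Cn^2m\Lambda^2K^2$.

The third item keeps interactions between different noise patches below the Gaussian part of the weights. For bounded step sizes, $K_2$ makes its dependence on $T$ only polylogarithmic.

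**Theorem 1.** Assume Condition 1 and one of the following.

**(a)** The multipliers are arbitrary. Either $\nu_1\ge\kappa$, or $h_t\le\kappa$ for every $t$ with $\nu_t<\kappa$. Set $\chi=1$.

**(b)** The algorithm is DP-GD with arbitrary step sizes, and $\kappa\le1$. Set $\chi=m+\Lambda^{q-1}$.

Suppose that $\mathbb E\,\mathcal R_{\mathcal D}(\mathbf W^{(T)})\le0.4$ and that the algorithm is $(\varepsilon,\delta)$-private on $\mathcal D$ with $\delta\le1/(\chi n^2)$. Then, for a constant $c>0$,
$$\varepsilon\ \ge\ c\left(\frac{\theta}{\chi}+\frac{\theta^2}{\chi^2}\right),\qquad \theta=\frac1{n\cdot\mathrm{SNR}^2}.$$

**Theorem 2.** Let $T=1$, $\delta\in(0,1)$, $n,m\ge C\Lambda^2$, $\kappa\le s/\Lambda$ and $d\ge C\Lambda^2s^{-4}+C\log(2/\delta)$. There is a DP-GD schedule with $\nu_1\ge\kappa$ and $K_1=O(\theta/\sqrt m)$ that has $\mathbb E\,\mathcal R_{\mathcal D}(\mathbf W^{(1)})\le0.01$ and is $(\varepsilon,\delta)$-private on $\mathcal D$ with
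$$\varepsilon=O\big(\theta\sqrt{\log(2/\delta)}+\theta^2\big).$$

Thus Theorem 1(a) is tight up to $\sqrt{\log(2/\delta)}$ at every admissible width. It is tight up to a constant when $\theta^2\ge\log(2/\delta)$.

**Comparison with Shi et al.** The run in their Theorem 3 has $\nu_1\gtrsim\kappa/s$ and $K_1=O(m\theta)$, so it falls under case (a) in their separation regime. With $\varrho=\Theta(m^3\theta^2)$, their privacy lemma gives
$$\varepsilon=\min_{\alpha>1}\Big\{\alpha\varrho+\frac{\log(2/\delta)}{\alpha-1}\Big\}=\varrho+2\sqrt{\varrho\log(2/\delta)}.$$
Their theorem states $\varepsilon=O(\varrho\log(2/\delta))$, without the square-root term. Theorem 1 shows that a term linear in $\theta$ is necessary. For $s=n^{-a}$ with $1/q<a<1/2$, polylogarithmic $m$, polynomial $T$ and $\delta=n^{-3}$, the stated value is $n^{4a-2+o(1)}$, whereas every valid value is $\Omega(n^{2a-1})$.

**Overview of proof technique.** Let $c_i^{(t)}=h_t\pi_i^{(t)}|\ell'(y_if(\mathbf W^{(t)},\mathbf x_i))|\in[0,h_t]$. The Gaussian part of a filter is
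$$\mathbf G_{j,r}^{(t)}=\mathbf w_{j,r}^{(0)}-\sum_{u<t}\eta_u\mathbf b_{j,r,u}\sim\mathcal N(0,\nu_t^2\mathbf I),$$
which is independent of the data. By (3.1),
$$\mathbf w_{j,r}^{(t)}=\mathbf G_{j,r}^{(t)}+j\gamma_{j,r}^{(t)}s^{-2}\boldsymbol\mu+\sum_{i=1}^njy_i\rho_{j,r,i}^{(t)}\boldsymbol\xi_i,\tag{4.1}$$
where the coefficients start at zero and satisfy
$$\gamma_{j,r}^{(t+1)}=\gamma_{j,r}^{(t)}+s^2\sum_ic_i^{(t)}\phi(\langle\mathbf w_{j,r}^{(t)},y_i\boldsymbol\mu\rangle),\qquad
\rho_{j,r,i}^{(t+1)}=\rho_{j,r,i}^{(t)}+c_i^{(t)}\phi(\langle\mathbf w_{j,r}^{(t)},\boldsymbol\xi_i\rangle).$$
We measure signal learning by $\gamma^{(t)}=\max_{j,r}\gamma_{j,r}^{(t)}$ and the memorization of example $i$ by $R_i^{(t)}=\frac1m\sum_r\rho_{y_i,r,i}^{(t)}$. The main step holds on a high-probability event $\mathcal E$ defined in Appendix A.

**Proposition 1.** Under Condition 1 and either (a) or (b), on $\mathcal E$,
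$$\gamma^{(T)}=O\Big(\chi s^2\sum_{i=1}^nR_i^{(T)}\Big).$$

The difficulty is the polynomial part of $\sigma$. Once the signal is large, an example whose noise activations are still small teaches the signal while leaving almost no trace. In case (a), we show that the total weight of such updates is bounded by the memorization already incurred. In case (b), we show that the signal cannot become large until every example has activations of order $\kappa$.

**Lemma 1.** Under Condition 1, there is a constant $c_1>0$ such that $\mathbb E\,\mathcal R_{\mathcal D}(\mathbf W^{(T)})\le0.4$ implies
$$\mathbb P\big(\mathcal E\cap\{\gamma^{(T)}>c_1\nu_T/\sqrt m\}\big)\ge0.05.$$

Together, these results show that $\sum_{j,r}j\mathbf w_{j,r}^{(T)}$ correlates with the average training vector $y_i\boldsymbol\xi_i$ by $\Omega(\theta/\chi)$ standard deviations. Privacy permits only $O(\min\{\varepsilon,\sqrt\varepsilon\})$.

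### 4.2 Signal Learning without Memorization

**Condition 2.** Let $\delta\in(0,1/2)$ and $L=C_0\sqrt{\log(nm/\delta)}$. The width satisfies $CL^2\le m\le n/100$, and $\kappa>0$ is arbitrary.

**Theorem 3.** Under Condition 2, consider either setting below.

**(i)** The algorithm is DP-GD, $ns^q\ge32L^{q-2}$, and $d\ge n^2L^2$.

**(ii)** The algorithm takes one step on each half of the data, $s\in(0,1]$ is arbitrary, and $d\ge(nm/(s\delta))^{C}$.

There is a schedule, independent of $d$ and with $T=O(\log(nm/\delta))$, for which $\mathbb E\,\mathcal R_{\mathcal D}(\mathbf W^{(T)})\le\delta$ and the algorithm is $(100m/n,\delta)$-private on $\mathcal D$.

These schedules satisfy the third item of Condition 1 once $d$ is large. Hence (i) shows that Theorem 1(b) needs its SNR condition, and (ii) shows that Theorem 1 needs one of (a) and (b). The guarantee concerns i.i.d. data and uses the secrecy of the initialization. It is not worst-case differential privacy.

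Substituting into the three theorems gives the following phase diagram.

**Corollary 1.** Fix $a>0$. Let $s=n^{-a}$, $m=\lceil\log^2n\rceil$, $\kappa=s/\log n$ and $\delta=n^{-3}$. Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some schedule with $T\le n^{10}$ has expected test error at most $0.1$ and is $(\varepsilon,\delta)$-private on $\mathcal D$ for all large $d$. As $n\to\infty$:

| Range | DP-GD | Two half-batches |
|---|---|---|
| $a<1/q$ | $\varepsilon^*\le n^{-1+o(1)}$ | $\varepsilon^*\le n^{-1+o(1)}$ |
| $1/q<a\le1/2$ | $\varepsilon^*=n^{2a-1+o(1)}$ | $\varepsilon^*\le n^{-1+o(1)}$ |
| $a>1/2$ | $\varepsilon^*=n^{4a-2+o(1)}$ | $\varepsilon^*\le n^{-1+o(1)}$ |

The exponent for DP-GD jumps by at least $2/q$ at $a=1/q$.

**Overview of proof technique.** With a tiny initialization and large steps, each update overwhelms the previous iterate, and training becomes a power iteration. In (i), the iteration amplifies the signal faster than the noise patches. In (ii), the second batch is nearly orthogonal to the patches memorized from the first, so only the signal is amplified. A final Gaussian perturbation hides what remains of the noise patches. The label counts still affect the output, but only by rescaling the secret initialization. Changing one label changes this scale by a factor $1+O(1/n)$.

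## 5 Conclusion and Future Work

In the regime where GD memorizes, the optimal privacy loss of accurate DP-GD is governed by $1/(n\cdot\mathrm{SNR}^2)$, and hiding the iterates does not change its polynomial order at polylogarithmic width. Above the memorization threshold, or with two batches and large steps, the loss on i.i.d. data can be polynomially smaller. We do not know whether the factor $\chi$ in Theorem 1(b) is necessary for very wide networks. Weight decay and the regime $d\lesssim n^2$ also remain open.

## References

- Z. Allen-Zhu and Y. Li (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
- J. Altschuler and K. Talwar (2022). Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. arXiv:2205.13710.
- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *JMLR*.
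- M. S. M. S. Annamalai (2024). It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*.
- M. Bun, J. Ullman and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*.
- T. Cebere, A. Bellet and N. Papernot (2024). Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.
- A. Damian, J. Lee and M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT*.
- M. Ding, M. Lei, S. Fu, S. Wang, D. Wang and J. Xu (2025). Understanding private learning from feature perspective. arXiv:2511.18006.
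- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan (2015). Robust traceability from trace amounts. *FOCS*.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta (2018). Privacy amplification by iteration. *FOCS*.
- R. Hall, A. Rinaldo and L. Wasserman (2013). Random differential privacy. *Journal of Privacy and Confidentiality*.
- Z. Shi, P. Wang, C. Zhang and Y. Cao (2025). Towards understanding generalization in DP-GD: A case study in training two-layer CNNs. arXiv:2511.22270.
- G. Smorodinsky, G. Vardi and I. Safran (2024). Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632.
- T. Steinke, M. Nasr et al. (2024). The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186.
- R. Xu and K. Chen (2026). Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881.
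- J. Ye and R. Shokri (2022). Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.
- J. Zhang, H. Xie, M. Ding, S. Fu, J. Liu and D. Wang (2026). Understanding the impact of differentially private training on memorization of long-tailed data. arXiv:2602.03872.

# Appendix

## A Preliminary Lemmas

The activation is convex, nondecreasing and 1-Lipschitz, with $z-\kappa\le\sigma(z)\le z_+$. For $z\ge0$ and $a\ge1$,
$$\phi(az)\le a^p\phi(z),\qquad z\phi(z)/q\le\sigma(z)\le z\phi(z).\tag{A.1}$$
On $[0,\kappa]$, the function $\phi$ is homogeneous of degree $p$.

We use two standard facts.

- **Gaussian shifts.** Two Gaussians with covariance $\nu^2\mathbf I$ and means at distance $\Delta\nu$ are within total variation distance $\Delta/2$. They satisfy the inequalities of Definition 2 with $\varepsilon=\Delta^2/2+\Delta\sqrt{2\log(1/\delta)}$.
- **Berry–Esseen.** The standardized sum of $m$ independent copies of a centered variable $X$ has a distribution function within $\mathbb E|X|^3/((\mathbb EX^2)^{3/2}\sqrt m)$ of the standard normal one.

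Let $(\mathbf x_0,y_0)$ be an independent test example with noise patch $\boldsymbol\xi_0$. Put $\omega=\Lambda/\sqrt d$, $\beta=s\Lambda$ and $\bar{\mathbf G}=\sum_{j,r}j\mathbf G_{j,r}^{(T)}$. Under Condition 1, $\beta^q\le\Lambda/(Cn)$, so $\beta$ is smaller than any prescribed constant when $C$ is large.

**Lemma 2.** If $n,m,d\ge C\Lambda^2$, the following event $\mathcal E$ has probability at least $1-(nm)^{-q}$. For all $0\le i,k\le n$, all $t\le T$ and all $j,r$:

1. $|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle-\mathbb 1_{i=k}|\le\omega$.
2. $|\langle\mathbf G_{j,r}^{(t)},\boldsymbol\mu\rangle|\le\beta\nu_t$ and $|\langle\mathbf G_{j,r}^{(t)},\boldsymbol\xi_i\rangle|\le\Lambda\nu_t$.
3. The set $J_i^{(t)}=\{r:\langle\mathbf G_{y_i,r}^{(t)},\boldsymbol\xi_i\rangle\ge2\nu_t\}$ has at least $m/100$ elements.
4. $\|\bar{\mathbf G}\|_2\le2\nu_T\sqrt{md}$ and $|\langle\bar{\mathbf G},\boldsymbol\xi_i\rangle|\le\Lambda\nu_T\sqrt m$.

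*Proof.* Item 1 follows from Bernstein's inequality. Condition on data satisfying it. Items 2 and 4 are then Gaussian and chi-squared tail bounds. In item 3, the indices belong to $J_i^{(t)}$ independently, each with probability at least $0.02$, so Hoeffding's inequality applies. There are $O(n^2mT)$ statements, each failing with probability at most $2e^{-c\Lambda^2}$ for an absolute $c>0$. A union bound with $C_0$ large finishes the proof. ∎

## B Privacy Leakage of Accurate Models

Condition 1 is assumed throughout this section. In B.1–B.3 we work on $\mathcal E$.

### B.1 Properties of the Decomposition

**Lemma 3.** For all $t\le T$, we have $\max_{j,r,i}\rho_{j,r,i}^{(t)}\le K\nu_t$. Moreover, with $\rho_{j,r,0}^{(t)}=0$,
$$\big|\langle\mathbf w_{j,r}^{(t)}-\mathbf G_{j,r}^{(t)},\boldsymbol\xi_i\rangle-jy_i\rho_{j,r,i}^{(t)}\big|\le n\omega K\nu_t\le\frac{\nu_t}{\sqrt{Cm}},\qquad0\le i\le n.\tag{B.1}$$

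*Proof.* At any given time, the first claim implies the second by (4.1). Also $\rho_{j,r,i}^{(t)}\le\sum_{u<t}h_u\le K_1\nu_t$. It remains to treat $K=K_2$, which we do by induction. Suppose both claims hold at all times $u<t$, where $t\ge1$, and let $h=\max_uh_u$.

If $j=-y_i$, then $\langle\mathbf w_{j,r}^{(u)},\boldsymbol\xi_i\rangle\le2\Lambda\nu_t-\rho_{j,r,i}^{(u)}$. The coefficient grows only while it is below $2\Lambda\nu_t$, so $\rho_{j,r,i}^{(t)}\le2\Lambda\nu_t+h$.

For $j=y_i$, the bounds $z-\kappa\le\sigma(z)\le z_+$ give
$$y_if(\mathbf W^{(u)},\mathbf x_i)\ge R_i^{(u)}-5\Lambda\nu_t-\kappa.$$
Each step raises $R_i$ by at most $h$. Once $R_i^{(u)}\ge5\Lambda\nu_t+\kappa+\log T$, each step raises it by at most $h/T$. Hence
$$\rho_{y_i,r,i}^{(t)}\le mR_i^{(t)}\le m(5\Lambda\nu_t+\kappa+\log T+2h).$$
Both bounds are at most $K_2\nu_t$, because $\nu_t\ge\nu_1$. ∎

Define the noise pre-activations and their average slope by
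$$z_{r,i}^{(t)}=\langle\mathbf w_{y_i,r}^{(t)},\boldsymbol\xi_i\rangle,\qquad\alpha_i^{(t)}=\frac1m\sum_r\phi(z_{r,i}^{(t)}).$$
Then $R_i^{(t+1)}=R_i^{(t)}+c_i^{(t)}\alpha_i^{(t)}$. Lemmas 2 and 3 give
$$|z_{r,i}^{(t)}-\rho_{y_i,r,i}^{(t)}|\le2\Lambda\nu_t,\qquad z_{r,i}^{(t)}\ge\nu_t\ \text{ for }r\in J_i^{(t)},\qquad\alpha_i^{(t)}\ge\frac{\phi(\nu_t)}{100}.\tag{B.2}$$
Since every noise patch is orthogonal to $\boldsymbol\mu$, we also have
$$\gamma^{(t+1)}\le\gamma^{(t)}+s^2\sum_ic_i^{(t)}\phi(\gamma^{(t)}+\beta\nu_t).\tag{B.3}$$

### B.2 Arbitrary Multipliers

Call a pair $(i,t)$ with $t<T$ *slow* if $\alpha_i^{(t)}<1/200$. By (B.2), a slow pair has $\nu_t<\kappa$. For $0<a<\kappa$, let
$$H(a)=a/\phi(a)=\kappa^pa^{1-p}\ge\kappa.$$

**Lemma 4.** Suppose $h_t\le\kappa$ whenever $\nu_t<\kappa$. There is a constant $C_1$ such that, for every $i$ and every $0<\nu<\kappa$,
$$\sum_{t:\,(i,t)\text{ slow},\ \nu_t\ge\nu}c_i^{(t)}\le C_1\Lambda H(\nu),\qquad
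\sum_{t:\,(i,t)\text{ slow},\ \nu_t\le\nu}c_i^{(t)}\phi(\nu_t)\le C_1\Lambda\nu.$$

*Proof.* Fix $i$, and call $\sum_{t\in I}c_i^{(t)}$ the weight of a set $I$ of times. Fix $0<a<\kappa$. The times $t<T$ with $a\le\nu_t\le2a$ and $\nu_t<\kappa$ form an interval $I$, on which $c_i^{(t)}\le\kappa$. We first show that the slow times in $I$ have weight $O(\Lambda H(a))$.

Let $I_0$ be the shortest initial segment of $I$ with weight $U\ge1600\Lambda H(a)$. If there is none, the claim holds. Otherwise $U\le1601\Lambda H(a)$. The numbers
$$U_r=\sum_{t\in I_0}c_i^{(t)}\mathbb 1\{r\in J_i^{(t)}\}$$
lie in $[0,U]$ and have average at least $U/100$. So $J=\{r:U_r\ge U/200\}$ has at least $m/200$ elements. After $I_0$, every $r\in J$ has
$$\rho_{y_i,r,i}^{(t)}\ge\phi(a)U/200\ge8\Lambda a.$$

Put $v_t=\frac12\min_{r\in J}\rho_{y_i,r,i}^{(t)}$. For $t\in I\setminus I_0$ and $r\in J$, (B.2) gives $z_{r,i}^{(t)}\ge v_t\ge a$. Therefore
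$$v_{t+1}\ge v_t+\tfrac12c_i^{(t)}\phi(v_t),\qquad\alpha_i^{(t)}\ge\phi(v_t)/200.$$
Such a time can be slow only if $v_t<\kappa$. For $b=2^ka<\kappa$, consider the times in $I\setminus I_0$ with $v_t\in[b,2b)$. All but the last together raise $v_t$ by less than $b$. Their total weight, including the last, is thus at most $2b/\phi(b)+\kappa\le3H(b)$. Since $p\ge2$, the sum over $k\ge0$ is at most $6H(a)$. This proves the claim.

Summing the claim over $a=2^k\nu<\kappa$ with $k\ge0$ gives the first bound. For the second, sum over $a=2^{-k}\nu$ with $k\ge1$, and use $\phi(2a)H(a)=2^pa$. ∎

*Proof of Proposition 1 in case (a).* Let $\tau$ be the first time with $\gamma^{(\tau)}>\beta\nu_\tau$, or $\tau=T$ if there is none. Then $\tau\ge1$. For $t<\tau$,
$$\phi(\gamma^{(t)}+\beta\nu_t)\le\phi(2\beta\nu_t)\le\phi(\nu_t)\le100\alpha_i^{(t)}.$$
If $(i,t)$ is not slow, the left side is at most $1\le200\alpha_i^{(t)}$. Summing (B.3) gives
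$$\gamma^{(T)}\le200s^2\sum_iR_i^{(T)}+s^2\sum_{(i,t)\text{ slow},\ t\ge\tau}c_i^{(t)}.\tag{B.4}$$
The last sum is empty unless $\tau<T$ and $\nu_\tau<\kappa$. In that case $\nu_1<\kappa$, so Lemma 4 applies and bounds the sum by $C_1n\Lambda H(\nu_\tau)$.

Now sum (B.3) up to time $\tau$, separating the slow pairs from the others:
$$\beta\nu_\tau<s^2(2\beta)^p\sum_i\sum_{t<\tau}c_i^{(t)}\phi(\nu_t)\le s^2(2\beta)^p\Big(C_1n\Lambda\nu_\tau+200\phi(\nu_\tau)\sum_iR_i^{(T)}\Big).$$
Condition 1 says that $n\Lambda s^2\beta^{p-1}\le1/C$. Hence $\beta/(s^2(2\beta)^p)\ge2C_1n\Lambda$, and the last display yields
$$C_1n\Lambda H(\nu_\tau)\le200\sum_iR_i^{(T)}.$$
By (B.4), $\gamma^{(T)}\le400s^2\sum_iR_i^{(T)}$. ∎

### B.3 Arbitrary Step Sizes

*Proof of Proposition 1 in case (b).* Fix $i$ and define the nondecreasing sequences
$$M_t=\max_r\rho_{y_i,r,i}^{(t)},\qquad Y_t=M_t+R_i^{(t)},\qquad X_t=Y_t+2\Lambda\nu_t.$$
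With $C_2=100\cdot10^p$, we claim that
$$\phi(X_t)\le C_2\chi\alpha_i^{(t)},\qquad Y_{t+1}-Y_t\ge\frac{c_i^{(t)}\phi(X_t)}{C_2\Lambda^p}.\tag{B.5}$$
If $M_t\ge4\Lambda\nu_t$, a filter attaining $M_t$ has $z_{r,i}^{(t)}\ge M_t/2\ge X_t/5$. Its contributions to $\alpha_i^{(t)}$ and to $M_{t+1}$ give both inequalities. Otherwise $X_t\le10\Lambda\nu_t$, and (A.1) and (B.2) give $\alpha_i^{(t)}\ge\phi(X_t)/(C_2\Lambda^p)$. The increment of $R_i$ then gives the second inequality.

Next we prove by induction that $\gamma^{(t)}\le sY_t$ as long as $X_t\le\kappa$. This holds at $t=0$. Suppose it holds at $t$ and $X_t\le\kappa$. Then $\gamma^{(t)}+\beta\nu_t\le sX_t$. So all pre-activations of the filters $\mathbf w_{y_i,r}^{(t)}$ on $\mathbf x_i$ are at most $\kappa\le1$, and the margin of example $i$ is at most $2/q<1$. Since $\pi_i^{(t)}=1$, we get $c_i^{(t)}\ge h_t/4$, whereas $c_k^{(t)}\le h_t$ for every $k$. By (B.3), Condition 1 and (B.5),
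$$\gamma^{(t+1)}-\gamma^{(t)}\le ns^2h_t\phi(sX_t)=s\cdot ns^qh_t\phi(X_t)\le\frac{s\,h_t\phi(X_t)}{C\Lambda^p}\le s(Y_{t+1}-Y_t).$$
This completes the induction.

It follows that $\phi(\gamma^{(t)}+\beta\nu_t)\le\phi(X_t)$ when $X_t\le\kappa$. The same holds when $X_t>\kappa$, because then $\phi(X_t)=1$. By (B.5), $\phi(\gamma^{(t)}+\beta\nu_t)\le C_2\chi\alpha_i^{(t)}$ for all $i$ and $t$. Summing (B.3) gives $\gamma^{(T)}\le C_2\chi s^2\sum_iR_i^{(T)}$. ∎

### B.4 Generalization Error Analysis

*Proof of Lemma 1.* Write $\nu=\nu_T$, $\mathbf G=\mathbf G^{(T)}$, $u=\nu\phi(\nu)$ and $\Delta=c_1\nu/\sqrt m$, with $c_1\le1$ to be chosen. Condition on a test example with $\|\boldsymbol\xi_0\|_2\in[1/2,2]$, which holds on $\mathcal E$.

The variable $N=my_0f(\mathbf G,\mathbf x_0)$ is a sum of $m$ independent copies of $X-X'$. Here $X$ and $X'$ are independent copies of
$$\sigma(s\nu Z)+\sigma(\|\boldsymbol\xi_0\|_2\nu Z'),$$
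with $Z,Z'$ independent standard normals. By (A.1), $\mathbb EX^3=O(u^3)$. Also $X=0$ with probability $1/4$, and $X\ge u/q$ when $Z'\ge2$. So $\mathrm{Var}(X-X')=\Omega(u^2)$, and Berry–Esseen gives
$$\mathbb P(N\ge-u\sqrt{c_1m})\le\tfrac12+O(\sqrt{c_1}+m^{-1/2}).$$

Take $C\ge c_1^{-2}$. On $\mathcal E\cap\{\gamma^{(T)}\le\Delta\}$, (4.1) and (B.1) show that each test pre-activation of $\mathbf W^{(T)}$ is within $\Delta$ of that of $\mathbf G$. Thus $|my_0f(\mathbf W^{(T)},\mathbf x_0)-N|\le D$, where
$$D=\Delta\sum_{j,r}\big[\phi(|\langle\mathbf G_{j,r},\boldsymbol\mu\rangle|+\nu)+\phi(|\langle\mathbf G_{j,r},\boldsymbol\xi_0\rangle|+\nu)\big].$$
By (A.1), $\mathbb ED=O(c_1u\sqrt m)$. Markov's inequality gives $\mathbb P(D>u\sqrt{c_1m})=O(\sqrt{c_1})$. Choosing $c_1$ small and then $C$ large, and averaging over the test example, we obtain
$$\mathbb P\big(\mathcal E,\ \gamma^{(T)}\le\Delta,\ y_0f(\mathbf W^{(T)},\mathbf x_0)\ge0\big)\le0.54.$$
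The test margin is nonnegative with probability at least $0.6$, and $\mathbb P(\mathcal E^c)\le0.01$. The lemma follows. ∎

### B.5 Privacy Lower Bound

*Proof of Theorem 1.* Keep $\nu=\nu_T$. For weights $\mathbf W$, let $\mathbf v=\mathbf P\sum_{j,r}j\mathbf w_{j,r}$. Give an example with label $y$ and noise patch $\boldsymbol\xi$ the score
$$\frac{y\langle\mathbf v,\boldsymbol\xi\rangle}{\max\{3\nu\sqrt m,\ \|\mathbf v\|_2/\sqrt d\}}.$$
Let $\Psi_i$ and $\Psi_i'$ be the scores of $(\mathbf x_i,y_i)$ under $\mathcal A(S)$ and $\mathcal A(S^{(i)})$. This example is independent of $\mathcal A(S^{(i)})$. So $\Psi_i'$ is conditionally a centered Gaussian with variance at most one. In particular, it is symmetric and $\mathbb P(\Psi_i'>u)\le e^{-u^2/2}$ for $u\ge0$.

**Accuracy raises the scores.** Let $A_k=\sum_{j,r}\rho_{j,r,k}^{(T)}$. By (4.1), the output $\mathcal A(S)$ has
$$\mathbf v=\mathbf P\bar{\mathbf G}+\sum_ky_kA_k\boldsymbol\xi_k.$$
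On $\mathcal E$ we have $mR_k^{(T)}\le A_k\le2mK\nu$, and so
$$\|\mathbf v\|_2\le2\nu\sqrt{md}+4nmK\nu\le3\nu\sqrt{md}.$$
The denominator of the score therefore equals $3\nu\sqrt m$ on $\mathcal E$. The variable $Z_i=y_i\langle\bar{\mathbf G},\boldsymbol\xi_i\rangle/(3\nu\sqrt m)$ is symmetric. On $\mathcal E$, we have $|Z_i|\le\Lambda$ and
$$\frac1n\sum_i(\Psi_i-Z_i)\ge\frac{(1-n\omega)\sum_kA_k}{3n\nu\sqrt m}\ge\frac{\sqrt m}{6n\nu}\sum_kR_k^{(T)}\ge0.\tag{B.6}$$
By Proposition 1 and Lemma 1, this average is at least $c_2\theta/\chi$, for a constant $c_2>0$, on a subevent of $\mathcal E$ of probability at least $0.05$.

Let $B=\Lambda+\sqrt{2\varepsilon}$, and let $\psi$ be the projection of $\mathbb R$ onto $[-B,B]$. Privacy gives
$$\mathbb P(|\Psi_i|>B)\le2e^{\varepsilon-B^2/2}+\delta\le2e^{-\Lambda^2/2}+\delta.$$
Since $\chi\le m^q$, the event $\mathcal E\cap\{\max_i|\Psi_i|\le B\}$ fails with probability at most $3/(\chi n)\le0.01$. On this event $\psi$ fixes every $\Psi_i$ and $Z_i$. Using $\mathbb E\psi(Z_i)=0$ and (B.6), we get
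$$\frac1n\sum_i\mathbb E\psi(\Psi_i)\ge\frac{0.04c_2\theta}{\chi}-\frac{6B}{\chi n}.\tag{B.7}$$

**Privacy bounds the scores.** For $u\ge0$, Definition 2 bounds each of
$$\mathbb P(\Psi_i>u)-\mathbb P(\Psi_i'>u)\quad\text{and}\quad\mathbb P(\Psi_i'<-u)-\mathbb P(\Psi_i<-u)$$
by $\min\{1,(e^\varepsilon-1)e^{-u^2/2}\}+\delta$. Integrate over $[0,B]$ and use $\mathbb E\psi(\Psi_i')=0$. With $\bar\varepsilon=\min\{\varepsilon,\sqrt\varepsilon\}$, this gives
$$\mathbb E\psi(\Psi_i)\le6\bar\varepsilon+2B\delta.\tag{B.8}$$

Finally, $B\le\Lambda+2+2\bar\varepsilon$ and $1/n=s^2\theta$. Combining (B.7) and (B.8),
$$\big(0.04c_2-8(\Lambda+2)s^2\big)\frac\theta\chi\le22\bar\varepsilon.$$
Since $\Lambda s^2\le\beta$ is small, $\bar\varepsilon=\Omega(\theta/\chi)$, which proves the theorem. ∎

## C Attaining the Lower Bound

*Proof of Theorem 2.* Set $\nu=\kappa/s$, and choose
$$\sigma_0=\eta_0\sigma_{b,0}=\nu,\qquad h_0=C_3\theta\nu/\sqrt m,$$
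where $C_3$ is a large constant. Then $\nu_1=\sqrt2\nu\ge\kappa$ and $K_1\le C_3\theta/\sqrt m$.

**Test error.** With probability at least $0.995$, the event $\mathcal E$ holds, each class has at least $n/4$ examples, and for each $j$ at least $m/20$ filters satisfy
$$\langle\mathbf w_{j,r}^{(0)},j\boldsymbol\mu\rangle\ge\kappa,\qquad\langle\mathbf b_{j,r,0},j\boldsymbol\mu\rangle\le0.\tag{C.1}$$
Indeed, the filters satisfy (C.1) independently, each with probability above $0.07$.

On this event all initial pre-activations are at most $\Lambda\nu\le1$. The training margins are thus at most $2$, and $c_i^{(0)}\ge h_0/9$. A filter satisfying (C.1) has $\gamma_{j,r}^{(1)}\ge ns^2h_0/36$, and its value $\langle\mathbf G_{j,r}^{(1)},j\boldsymbol\mu\rangle$ lies in the linear part of $\sigma$. All other signal coefficients can only increase the test margin. The noise coefficients change each pre-activation on $\boldsymbol\xi_0$ by at most $n\omega h_0$. With $N=my_0f(\mathbf G^{(1)},\mathbf x_0)$, we obtain
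$$my_0f(\mathbf W^{(1)},\mathbf x_0)\ge N+mnh_0\Big(\frac{s^2}{720}-2\omega\Big)\ge N+\frac{C_3\nu\sqrt m}{1000}.$$
Given the test example, $N$ is a centered sum of independent terms. Since $\sigma$ is 1-Lipschitz, $\mathbb EN^2\le8m\nu^2$. For large $C_3$, Chebyshev's inequality makes the right side positive with probability at least $0.995$. Hence the expected test error is at most $0.01$.

**Privacy.** With probability at least $1-\delta/2$, the two exchanged examples have noise patches of norm at most $2$. Condition on such data and on the initialization. The two outputs are Gaussians with covariance $\nu^2\mathbf I$. Their means are at distance at most $2\cdot3h_0\sqrt{2m}\le9C_3\theta\nu$. The Gaussian shift bound with parameter $\delta/2$ finishes the proof. ∎

## D Signal Learning without Memorization

We prove Theorem 3. Put $\zeta=\delta/11$. Let $B_t$ be the batch at step $t$, so that $\pi_i^{(t)}=\mathbb 1\{i\in B_t\}$. In (i), $B_t=[n]$. In (ii), $T=2$, $B_0=[\lfloor n/2\rfloor]$ and $B_1=[n]\setminus B_0$. Let $n_{j,t}$ count the examples in $B_t$ with label $j$.

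### D.1 Reduction to Power Iteration

We will choose $T$, then $\nu>0$, and then a small $\lambda\in(0,1)$. With $a_t=\lambda^{T+1-t}$, take
$$\sigma_0=a_0,\qquad h_t=\frac{2\kappa^pa_{t+1}}{a_t^p},\qquad\sigma_{b,t}=0\ \text{ for }t<T-1,\qquad\eta_{T-1}\sigma_{b,T-1}=a_T\nu.$$
Let $\mathbf V^{(t)}$ be $\mathbf W^{(t)}/a_t$ with the final perturbation omitted. The output is $a_T(\mathbf V^{(T)}+\nu\mathbf Z)$, where $\mathbf Z$ and $\mathbf V^{(0)}$ are independent standard Gaussian arrays. Put $g_{j,r}=\langle\mathbf V_{j,r}^{(0)},j\boldsymbol\mu\rangle/s\sim\mathcal N(0,1)$.

By the concentration bounds used in Lemma 2, the following event $\mathcal F$ has probability at least $1-\zeta$. For all indices,
$$n_{j,t}\ge n/8,\qquad\max_rg_{j,r}\ge1,\qquad|g_{j,r}|\le L,\qquad|\langle\mathbf V_{j,r}^{(0)},\boldsymbol\xi_i\rangle|\le L,$$
$$|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle-\mathbb 1_{i=k}|\le L/\sqrt d\le1/n.$$

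While all training pre-activations are below $\kappa$, (3.1) reads
$$\mathbf V_{j,r}^{(t+1)}=\lambda\mathbf V_{j,r}^{(t)}+j\sum_{i\in B_t}2|\ell_i'^{(t)}|\Big[\langle\mathbf V_{j,r}^{(t)},y_i\boldsymbol\mu\rangle_+^p\,\boldsymbol\mu+\langle\mathbf V_{j,r}^{(t)},\boldsymbol\xi_i\rangle_+^p\,y_i\boldsymbol\xi_i\Big],\tag{D.1}$$
where $\ell_i'^{(t)}=\ell'(y_if(\mathbf W^{(t)},\mathbf x_i))$. Define $\mathbf U^{(t)}$ by the same recursion with $\lambda$ replaced by $0$ and $2|\ell_i'^{(t)}|$ by $1$, starting from $\mathbf U^{(0)}=\mathbf V^{(0)}$.

**Lemma 5.** On $\mathcal F$, as $\lambda\to0$,
$$\|\mathbf V^{(T)}-\mathbf U^{(T)}-\lambda^T\mathbf P\mathbf V^{(0)}\|_F=O(\lambda).$$
Here the constant and the admissible range of $\lambda$ may depend on $n,m,s,L,T,\kappa$, but not on $d$ or the outcome in $\mathcal F$.

*Proof.* We show by induction that, for $t\ge1$, the vector $\mathbf V_{j,r}^{(t)}-\lambda^t\mathbf V_{j,r}^{(0)}$ is a linear combination of $\boldsymbol\mu,\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ whose coefficients are $O(1)$ and within $O(\lambda)$ of those of $\mathbf U_{j,r}^{(t)}$.

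On $\mathcal F$, this statement implies that the inner products of $\mathbf V_{j,r}^{(t)}$ with the training patches are $O(1)$ and within $O(\lambda)$ of those of $\mathbf U_{j,r}^{(t)}$. That conclusion also holds at $t=0$. Since $a_t\le\lambda$, the pre-activations and training margins of $\mathbf W^{(t)}$ are then $O(\lambda)$. So (D.1) applies for small $\lambda$, and $2|\ell_i'^{(t)}|=1+O(\lambda)$. As $z\mapsto z_+^p$ is Lipschitz on bounded sets, the statement follows at time $t+1$.

Finally, the component of $\lambda^T\mathbf V_{j,r}^{(0)}$ along $\boldsymbol\mu$ has norm at most $\lambda L$. ∎

### D.2 Removal of the Noise Patches

The signal coordinates $u_{j,r}^{(t)}=\langle\mathbf U_{j,r}^{(t)},j\boldsymbol\mu\rangle$ do not depend on the noise patches. They satisfy
$$u_{j,r}^{(1)}=s^2n_{j\,\mathrm{sgn}(g_{j,r}),\,0}\,|sg_{j,r}|^p,\qquad u_{j,r}^{(t+1)}=s^2n_{j,t}\big(u_{j,r}^{(t)}\big)^p\quad(t\ge1).\tag{D.2}$$
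Let $\underline u_0=s$ and $\underline u_{t+1}=ns^2\underline u_t^p/8$. On $\mathcal F$, we have $\max_ru_{j,r}^{(t)}\ge\underline u_t$ for both $j$. We choose $\nu=\underline u_T/(4mL)$.

**Lemma 6.** With a suitable $T=O(\log(nm/\delta))$ in (i), and with $T=2$ in (ii), we have $\|\mathbf P\mathbf U^{(T)}\|_F\le\zeta\nu$ on $\mathcal F$.

*Proof.* In (i), let $z_0=L$ and $z_{t+1}=2z_t^p$. Since $\sum_k|\langle\boldsymbol\xi_k,\boldsymbol\xi_i\rangle|\le2$, induction gives $|\langle\mathbf U_{j,r}^{(t)},\boldsymbol\xi_i\rangle|\le z_t$. Hence $\|\mathbf P\mathbf U^{(T)}\|_F\le\sqrt{2m}\,nz_T$. The ratio $Q_t=\underline u_t/z_t$ obeys
$$Q_{t+1}=ns^2Q_t^p/16,\qquad ns^2Q_0^{p-1}=ns^q/L^{q-2}\ge32.$$
Thus $Q_t\ge2^ts/L$. Since $s\ge n^{-1/q}$, some $T=O(\log(nm/\delta))$ has $Q_T\ge6m^{3/2}nL/\zeta$, which suffices.

In (ii), the batches are disjoint, so $|\langle\mathbf U_{j,r}^{(1)},\boldsymbol\xi_i\rangle|\le nL^{q}/\sqrt d$ for $i\in B_1$. Therefore
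$$\|\mathbf P\mathbf U^{(2)}\|_F\le2n\sqrt{2m}\,\big(nL^q/\sqrt d\big)^p.$$
Since $\underline u_2=(ns^2/8)^{q}s^{p^2}$, the assumed bound on $d$ makes this at most $\zeta\nu$. ∎

Now fix $\lambda\le\nu$ small enough that the error in Lemma 5 is at most $\zeta\nu$. The resulting schedule does not depend on $d$. Define an *ideal algorithm* that outputs $a_T\mathbf V^*$, where
$$\mathbf V_{j,r}^*=ju_{j,r}^{(T)}s^{-2}\boldsymbol\mu+\lambda^T\mathbf P\mathbf V_{j,r}^{(0)}+\nu\mathbf Z_{j,r}.$$
Condition on data and an initialization in $\mathcal F$. After division by $a_T$, the real and ideal outputs are Gaussians with covariance $\nu^2\mathbf I$ and means within $2\zeta\nu$ of each other. Adding $\mathbb P(\mathcal F^c)$, the joint laws of the data and the output under the two algorithms are within total variation distance $2\zeta$.

### D.3 Test Error and Privacy Guarantee

*Proof of Theorem 3.* **Test error.** With probability at least $1-2\zeta$, the event $\mathcal F$ holds and the last two terms of $\mathbf V_{j,r}^*$ together contribute at most $L\nu$ in absolute value to every test pre-activation. The filters of the wrong class then have total activation at most $2m\sigma(a_TL\nu)$. Some filter of the correct class has signal pre-activation at least $a_T(\underline u_T-L\nu)\ge3ma_TL\nu$. By convexity, its activation is at least $3m\sigma(a_TL\nu)$. The ideal algorithm thus has expected error at most $2\zeta$, and the real one at most $4\zeta\le\delta$.

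**Privacy.** The arrays $\mathbf P\mathbf V^{(0)}$ and $\mathbf Z$ are independent of the data and of $(g_{j,r})$. Unrolling (D.2) gives $u_{j,r}^{(T)}=c_*|\tilde g_{j,r}|^{p^T}$, where $c_*$ does not depend on the data and
$$\tilde g_{j,r}=k_{j,\mathrm{sgn}(g_{j,r})}\,g_{j,r},\qquad k_{j,\pm}=n_{\pm j,0}^{1/p}\prod_{t=1}^{T-1}n_{j,t}^{1/p^{t+1}}.$$
So the ideal output is a post-processing of $(\tilde g_{j,r})$. Given the data, these variables are independent. The density of $\tilde g_{j,r}$ is $\varphi(x/k_{j,\pm})/k_{j,\pm}$ on $\{\pm x>0\}$, where $\varphi$ is the standard normal density.

With probability at least $1-2\zeta$, all label counts of both $S$ and $S^{(i)}$ are at least $n/8$. Fix such a pair. The logarithm of each count changes by at most $8/n$, and $\sum_{t\ge0}p^{-t-1}\le1$. Hence corresponding scales $k,k'$ satisfy $|\log(k/k')|\le8/n$. Under either dataset, the log-likelihood ratio against the other is
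$$\sum_{j,r}\Big[\log\frac{k'}{k}+\frac{g_{j,r}^2}{2}\Big(\frac{k^2}{k'^2}-1\Big)\Big]\le\frac{16}{n}\sum_{j,r}(1+g_{j,r}^2),$$
where $k,k'$ denote the scales used by filter $(j,r)$. With probability at least $1-\zeta$, we have $\sum_{j,r}g_{j,r}^2\le4m$, and the ratio is at most $\varepsilon=100m/n\le1$.

The ideal algorithm is therefore $(\varepsilon,3\zeta)$-private on $\mathcal D$. Passing to the real algorithm on both datasets adds $2\zeta(1+e^\varepsilon)$ to the second parameter. The total is at most $11\zeta=\delta$. ∎
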